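# The $q$-State Potts–Hopfield Model at Every Load and Temperature

Claude

*Autonomous unpublished manuscript*

We compute the almost sure limit of the free energy of the $q$-state Potts–Hopfield model with $p$ patterns on $N$ sites when $p/N\to\alpha$, for every $q\ge2$, every $\alpha\ge0$, and every positive temperature. It is given by a Parisi-type formula that contains only one pattern overlap. We show that the Gibbs measure condenses on at most one pattern at a time, identify the limiting overlaps, transition points included, and prove that at positive load retrieval sets in discontinuously. The main tool is a sharp inequality for the Parisi recursion in dimension $q-1$.

**KEY WORDS:** Neural networks; Potts models; spin glasses; Parisi formula; log-concavity.

## 1. INTRODUCTION

We determine the thermodynamic limit of the $q$-state Potts–Hopfield network when the number of stored patterns is proportional to the number of neurons.

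It is convenient to represent the colors by the vertices of a regular simplex. Put $d=q-1$, $\mathbf 1=(1,\dots,1)\in\mathbb R^q$, $V=\mathbf 1^\perp$, and $v_\gamma=(q/d)^{1/2}(e_\gamma-\mathbf 1/q)$. These unit vectors satisfy $v_\gamma\cdot v_{\gamma'}=-1/d$ for $\gamma\ne\gamma'$. Let $\mathscr S=\{v_1,\dots,v_q\}$ and let $\Delta$ be its convex hull. The patterns $(\xi_i^\mu)_{i,\mu\ge1}$ are independent and uniform on $\mathscr S$, hence centered with covariance $I/d$. For $\sigma\in\mathscr S^N$ and a field $\eta\ge0$, the overlaps and the energy are

$$m^\mu(\sigma)=\frac1N\sum_{i=1}^N\xi_i^\mu\cdot\sigma_i,\qquad H_N(\sigma)=-\frac N2\sum_{\mu=1}^p(m^\mu)^2-\eta Nm^1. \tag{1.1}$$

For $\beta>0$ we write $\mathscr G_N$ for the Gibbs measure and

$$Z_N=q^{-N}\sum_\sigma e^{-\beta H_N(\sigma)},\qquad P_N=\frac1N\ln Z_N. \tag{1.2}$$

Throughout, $p=p(N)\ge1$ and $p/N\to\alpha\in[0,\infty)$. This is the model of Gayrard,$^{(8)}$ whose free energy is $-P_N$ and whose overlaps are $d/q$ times ours.

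Extending the method of ref. 11, Gayrard treated $p\le c\ln N/\ln q$ with $c<1$. She proved that, away from the critical temperature, the free energy tends to that of the Curie–Weiss–Potts model, and that a vanishing field selects a state correlated with a single pattern. The later rigorous theory has mostly concerned $q=2$; see refs. 4, 15, and 17 for $p=o(N)$, small load, and high temperature. For $q=2$ and arbitrary $\alpha,\beta$, the existence of the limit was recently proved by Barra and Durante,$^{(2)}$ and its value was found by Ali, Boursier, Chen, Ho, Issa, and Mourrat.$^{(1)}$ The latter authors also state the expectation that a Gibbs sample has a macroscopic overlap with at most one pattern. For $q\ge3$, related networks have been studied by the replica method,$^{(9)}$ but we know of no rigorous determination of the free energy at general load.

To describe the limit, call *step path* a function $r$ equal to $r_l$ on $[\zeta_l,\zeta_{l+1})$, where $0=\zeta_0<\dots<\zeta_{\ell+1}=1$ and $0\le r_0\le\dots\le r_\ell$. With $g$ a standard Gaussian vector, set

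$$\mathcal T_{\zeta,t}f(h)=\zeta^{-1}\ln\mathbb E\,e^{\zeta f(h+\sqrt t g)},\qquad \mathcal T_{0,t}f(h)=\mathbb Ef(h+\sqrt tg).$$

The Parisi recursion on $V$ is

$$\Phi_0(h)=\ln\frac1q\sum_\gamma e^{h\cdot v_\gamma},\qquad \Phi_r=\mathcal T_{0,r_0}\mathcal T_{\zeta_1,r_1-r_0}\cdots\mathcal T_{\zeta_\ell,r_\ell-r_{\ell-1}}\Phi_0-\frac{r_\ell}2, \tag{1.3}$$

and $\Phi_r^*(x)=\sup_h\{h\cdot x-\Phi_r(h)\}$. The letter $\pi$ always denotes a step path with values in $[0,1)$. For $\alpha,a>0$ define

$$\mathcal E(\pi)=\frac12\int_0^1\left(\frac1{1-\int_0^1\max(\pi(u),t)\,du}-\frac1{1-t}\right)dt, \tag{1.4}$$

$$\mathcal C(a,\pi)=\frac a2\Big(1-\frac d\beta\Big)+\frac\alpha2\Big(1+\ln\frac{ad}{\alpha\beta}\Big)+\alpha\mathcal E(\pi),$$

$$\Gamma_\alpha(s)=\frac{\beta s^2}2+\sup_{a>0}\inf_\pi\big\{\mathcal C(a,\pi)-\Phi^*_{a\pi}(sv_1)\big\}. \tag{1.5}$$

For $\alpha=0$ put $\Gamma_0(s)=\beta s^2/2-\Phi_0^*(sv_1)$, the Curie–Weiss–Potts functional. Our first result (Theorem 1) is that, for all values of the parameters and almost surely,

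$$\lim_{N\to\infty}P_N=\mathcal P(\alpha,\beta,\eta):=\max_{0\le s\le1}\{\Gamma_\alpha(s)+\beta\eta s\}. \tag{1.6}$$

As in ref. 1, we keep finitely many patterns and replace the others by Gaussian ones; a reduction to finitely many patterns also appears in ref. 2. We evaluate the resulting model with the theorem of Boursier, Chen, Ho, Issa, and Mourrat$^{(3)}$ on non-convex vector spin glasses. This gives an optimization over arbitrary mixtures of patterns, and the main difficulty is to show that one pattern is best. For $q=2$ this follows from Jensen's inequality, because $\Phi_r(h)$ is concave in $h^2$.$^{(1)}$ For $q\ge3$ that concavity fails already for $\Phi_0$, which is why the Curie–Weiss–Potts transition is of first order. Nor can one optimize block by block as in ref. 8, since the blocks of sites are now coupled through $\pi$. We prove that nevertheless, for independent uniform $\xi^1,\dots,\xi^k\in\mathscr S$,

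$$\mathbb E\,\Phi_r\Big(\sum_{\mu=1}^ky_\mu\xi^\mu\Big)\le\Phi_r(|y|v_1)\qquad\text{for all }q,\ r,\ k,\text{ and }y\in\mathbb R^k. \tag{1.7}$$

Section 2 contains the Gaussian replacement. In Section 3 we prove (1.7) and determine when it is nearly an equality. Theorem 1 is proved in Section 4. In Section 5 we show that the overlap vector concentrates exponentially near the points $se_\mu$, where $s$ is a maximizer in (1.6), up to a sign if $q=2$ (Theorem 2). For $q=2$ this confirms the expectation of ref. 1. We then find the state selected by a vanishing field (Theorem 3) and show that its overlap cannot leave zero continuously at positive load (Theorem 4).

## 2. AN EFFECTIVE MODEL

In this section $\alpha>0$. We adapt to vector spins the cutoff and interpolation scheme of ref. 1.

Let $\Xi:V^N\to\mathbb R^p$ be the linear map $\sigma\mapsto Nm(\sigma)$. By Hoeffding's inequality and a net argument, there are $K,c>0$ such that

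$$\mathbb P(\|\Xi\|>t\sqrt N)\le e^{-ct^2N},\qquad t\ge K. \tag{2.1}$$

Fix $k\ge1$ and put $n=p-k$. Let $g_i^\mu$, $k<\mu\le p$, be independent centered Gaussian vectors in $V$ with covariance $I/d$, and set $(G\sigma)_\mu=\sum_ig_i^\mu\cdot\sigma_i$. We may assume that (2.1) also holds for $G$. Let $\mathcal N$ be the standard Gaussian measure on $\mathbb R^n$, let $L=K\sqrt\beta+\sqrt\alpha+1$, and let

$$D=\{z\in\mathbb R^n:\ |z|\le L\sqrt N,\ |z|_\infty\le L\sqrt{N/k}\}.$$

For a Lipschitz function $w$ on $[-1,1]^k$, define

$$Y_N(w)=\frac1N\ln\sum_\sigma q^{-N}e^{Nw(m^1,\dots,m^k)}\int_D\exp\Big(\sqrt{\beta N}\sum_{\mu>k}z_\mu m^\mu\Big)\mathcal N(dz),$$

$$Y_N^g(w)=\frac1N\ln\sum_\sigma q^{-N}\exp\Big(Nw(m^1,\dots,m^k)+\frac\beta{2N}|G\sigma|^2\Big).$$

**Lemma 2.1.** (i) For each $t>0$, the probability that $|Y_N(w)-\mathbb EY_N(w)|>t$ is exponentially small in $N$.

(ii) There is a constant $C$, independent of $k$ and $w$, such that
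$$\limsup_N|\mathbb EY_N(w)-\mathbb EY^g_N(w)|\le C/\sqrt k.$$

*Proof.* As a function of the $\xi_i^\mu$ with $\mu>k$, $Y_N$ is convex and $L\sqrt{\beta/N}$-Lipschitz, so Talagrand's inequality$^{(16)}$ applies. Changing one of the other $kN$ variables changes $Y_N$ by $O(1/N)$, so the bounded differences inequality applies to them. This proves (i).

For (ii), replace $\xi_i^\mu$ by $\sqrt t\,\xi_i^\mu+\sqrt{1-t}\,g_i^\mu$ for all $\mu>k$. Call $F$ the resulting value of $NY_N$, and $\langle\cdot\rangle_t$ the associated Gibbs average over $(\sigma,z)$. Then

$$\frac d{dt}\mathbb EF=\frac12\sum_{i,\mu}\mathbb E\Big[\Big(\frac{\xi_i^\mu}{\sqrt t}-\frac{g_i^\mu}{\sqrt{1-t}}\Big)\cdot\nabla_{i\mu}F\Big].$$

Integrate by parts in $g_i^\mu$ and expand in $\xi_i^\mu$ around $0$. The means and covariances agree, so the $(i,\mu)$ term is bounded by $C\,\mathbb E\sup\|\nabla^3_{i\mu}F\|$, where the supremum is over the replacements of $\xi_i^\mu$ by $u\xi_i^\mu$, $0\le u\le1$. Such a replacement changes the Gibbs density by a factor at most $e^{2L\sqrt\beta}$. Third derivatives of $F$ are third cumulants, and therefore

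$$\Big|\frac d{dt}\mathbb EF\Big|\le CN\,\mathbb E\Big\langle\sum_\mu|z_\mu/\sqrt N|^3\Big\rangle_t\le CNL^3/\sqrt k.$$

It remains to remove the cutoff at $t=0$, since replacing $D$ by $\mathbb R^n$ then gives $Y_N^g$. Without the cutoff, the conditional law of $z$ given $\sigma$ is Gaussian with mean $\sqrt{\beta/N}\,G\sigma$ and identity covariance. Thus $|z|\le L\sqrt N$ with probability tending to one. After averaging over $G$ the law of $z$ is rotation invariant, so $|z|_\infty/|z|\to0$ in probability. Hence the Gibbs weight of $D$ tends to one in probability. The free energies with and without cutoff are both bounded by $C_w(1+\|G\|^2/N)$, so their difference tends to zero in mean. ∎

Let $A(\sigma)$ be the $k$-tuple formed by the index $1$ followed by the $k-1$ other indices with the largest $|m^\mu(\sigma)|$. Set

$$\hat Z_N(w)=\sum_\sigma q^{-N}\exp N\Big\{w(m_{A(\sigma)})+\frac\beta2\sum_{\mu\notin A(\sigma)}(m^\mu)^2\Big\}.$$

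When $\|\Xi\|\le K\sqrt N$ we have

$$|m|\le K,\qquad |m^\mu|\le K/\sqrt k\quad\text{for }\mu\notin A(\sigma). \tag{2.2}$$

**Lemma 2.2.** Almost surely,
$$\limsup_NN^{-1}\ln\hat Z_N(w)\le\limsup_N\mathbb EY^g_N(w)+C/\sqrt k.$$

*Proof.* By (2.1) we may assume (2.2). Let $m'=(m^\mu)_{\mu\notin A(\sigma)}$. For large $N$ we have $\mathcal N(D-\sqrt{\beta N}m')\ge1/2$, that is,

$$e^{\beta N|m'|^2/2}\le2\int_De^{\sqrt{\beta N}z\cdot m'}\mathcal N(dz).$$

Summing over the possible values of $A(\sigma)$ bounds $\hat Z_N(w)$ by twice a sum of at most $p^k$ variables, each distributed as $e^{NY_N(w)}$. Now apply Lemma 2.1 and the Borel–Cantelli lemma. ∎

## 3. SINGLE-SITE THEORY FOR POTTS SPINS

Let $(w_\omega)$ be the Ruelle cascade with parameters $\zeta_1,\dots,\zeta_\ell$. Let $(Z_\omega)$ be an independent centered Gaussian field in $V$ with covariance $r_{\omega\wedge\omega'}I$, where $\omega\wedge\omega'$ is the depth of the last common ancestor of two leaves. The standard representation of the recursion (ref. 12, Section 2.3) is

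$$\Phi_r(h)=\mathbb E\ln\sum_\omega w_\omega e^{\Phi_0(h+Z_\omega)}-r_\ell/2.$$

Thus $\Phi=\Phi_r-\Phi_r(0)$ has the form

$$\Phi(h)=\mathbb E\ln\sum_\gamma W_\gamma e^{h\cdot v_\gamma}, \tag{3.1}$$

where $W_\gamma\propto\sum_\omega w_\omega e^{Z_\omega\cdot v_\gamma}$ is an exchangeable random probability vector. Jensen's inequality gives $\mathbb E\ln W_\gamma\ge-\ln q-r_\ell/2$.

Let $\mathscr F_R$ be the set of functions (3.1) for which the law of $W$ is a weak limit of laws arising from step paths $r\le R$. This set is compact for locally uniform convergence of all derivatives, and the entries of $W$ remain almost surely positive. Each $\Phi\in\mathscr F_R$ is convex, $1$-Lipschitz, and invariant under permutations of the colors. It satisfies $\Phi\ge\Phi(0)=0$, and its third derivatives are bounded by an absolute constant. We put

$$\phi(t)=\Phi(tv_1)=\mathbb E\ln(1-W_1+W_1e^{A})-A/q,\qquad A=qt/d. \tag{3.2}$$

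This function is analytic in a strip around $\mathbb R$. Moreover $\phi''>0$, and $\phi'$ maps $[0,\infty)$ onto $[0,1)$.

For $y\in\mathbb R^k$ let $X_y=\sum_\mu y_\mu\xi^\mu$, with $\xi^1,\dots,\xi^k$ independent and uniform on $\mathscr S$. Write $[y]=\max_\mu y_\mu$ if $q\ge3$, and $[y]=|y|_\infty$ if $q=2$.

**Proposition 3.1.** Let $\Phi\in\mathscr F_R$. Then $\mathbb E\Phi(X_y)\le\phi(|y|)$ for all $k$ and $y\in\mathbb R^k$. If $y_n$ are vectors of any dimensions with $|y_n|=\rho>0$ and $\mathbb E\Phi(X_{y_n})\to\phi(\rho)$, then $[y_n]\to\rho$.

The proof rests on three lemmas. Their conclusions pass to limits, so in proving them we take $\Phi=\Phi_r-\Phi_r(0)$.

We lift the recursion to $\mathbb R^q$. Apply the operators of (1.3), with all variances multiplied by $q/d$, to the function $\ln\sum_\gamma e^{x_\gamma}$ on $\mathbb R^q$, and call the result $\Psi$. Since the Gaussian measure factorizes over $V\oplus\mathbb R\mathbf 1$,

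$$\Psi\big((q/d)^{1/2}h+t\mathbf 1\big)=\Phi(h)+t+\text{const},\qquad h\in V. \tag{3.3}$$

Each intermediate function $f$ is smooth, symmetric, and convex, and satisfies $f(x+t\mathbf 1)=f(x)+t$. Its derivatives of positive order are bounded, and its Hessian is positive definite on $V$. In terms of $u=e^{\zeta f}$ the construction is as follows. Start from $u=\sum_\gamma e^{x_\gamma}$. Alternately raise $u$ to a power $\theta\in(0,1)$ and convolve it with an isotropic Gaussian. At the end, take a positive multiple of $\ln u$ and convolve once more. Every $u$ that occurs is log-convex.

**Lemma 3.2.** For all $h\in V$, $\Phi(h)\le\phi(|h|)$.

*Proof.* This is trivial for $q=2$. For $q\ge3$ consider the infinitesimal rotation

$$\mathcal R=(x_2-x_3)\partial_1+(x_3-x_1)\partial_2+(x_1-x_2)\partial_3.$$

We claim that $\mathcal R\Psi>0$ on $O=\{x_1>x_2>x_3\}$. The initial $u$ has this property, by strict convexity of the exponential. Powers and logarithms preserve it. Next, $\mathcal R$ commutes with Gaussian convolution, and $\mathcal Ru$ is antisymmetric in $x_1,x_2,x_3$ when $u$ is symmetric. If $\mathsf n$ is the one-dimensional Gaussian kernel, the convolution of $\mathcal Ru$ therefore equals

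$$\int_O\mathcal Ru(y)\,\det[\mathsf n(x_i-y_j)]_{i,j\le3}\prod_{\gamma>3}\mathsf n(x_\gamma-y_\gamma)\,dy.$$

The determinant is positive for $x,y\in O$, by total positivity of the Gaussian kernel.$^{(10)}$ This proves the claim.

The flow of $\mathcal R$ preserves the centered spheres of $V$. By symmetry, a maximizer of $\Psi$ on such a sphere cannot have three distinct coordinates. Nor can it have $x_1=x_2>x_3$, since the flow from such a point enters $O$ and increases $\Psi$. Hence it has a unique largest coordinate and its other coordinates are equal. It is thus a positive multiple of some $v_\gamma$. ∎

**Lemma 3.3.** For all $h\in V$ and $t\in\mathbb R$, $\mathbb E\Phi(h+t\xi^1)\le\Phi(h)+\phi(t)$.

*Proof.* Fix colors $a\ne b$. Let $\mathscr C$ be the class of finite sums of nonnegative log-concave functions, each invariant under the exchange of $x_a$ and $x_b$. We show inductively that the first derivatives $u_\gamma$ are log-concave and that $-u_{ab}\in\mathscr C$. Initially $u_\gamma=e^{x_\gamma}$ and $u_{ab}=0$. Convolution preserves both properties, by Prékopa's theorem.$^{(13)}$ So do powers, because negative powers of $u$ are log-concave and

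$$(u^\theta)_\gamma=\theta u^{\theta-1}u_\gamma,\qquad -(u^\theta)_{ab}=\theta u^{\theta-1}(-u_{ab})+\theta(1-\theta)u^{\theta-2}u_au_b.$$

Likewise $-(\ln u)_{ab}=u^{-1}(-u_{ab})+u^{-2}u_au_b$ belongs to $\mathscr C$. Hence $D_{ab}:=-\Psi_{ab}\in\mathscr C$. In particular, $D_{ab}$ is a nonincreasing function of $|x_a-x_b|$ when $x_a+x_b$ and the other coordinates are fixed.

For $A\in\mathbb R$ let $f_A(x)=\sum_a\Psi_a(x+Ae_a)$. Since $\sum_b\Psi_{ab}=0$,

$$x\cdot\nabla f_A(x)=\sum_{a<b}(x_a-x_b)\big[D_{ab}(x+Ae_a)-D_{ab}(x+Ae_b)\big].$$

Each term is nonpositive if $A\ge0$ and nonnegative if $A\le0$. Thus $A[f_A(x)-f_A(0)]\le0$. Integrating in $A$ from $0$ gives, for either sign of $A$,

$$\sum_a[\Psi(x+Ae_a)-\Psi(x)]\le\sum_a[\Psi(Ae_a)-\Psi(0)].$$

By (3.3) this is the assertion. ∎

The third lemma uses Raufi's matrix-valued Prékopa theorem (ref. 14, Theorem 1.2; see also ref. 6, Theorem 1). A smooth function $B$ with values in the positive definite matrices is *Nakano log-concave* if

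$$\sum_{i,j}b_j\cdot B\,\partial_j(B^{-1}\partial_iB)\,b_i\le0\qquad\text{for all vectors }b_1,b_2,\dots. \tag{3.4}$$

The theorem says that if $B(x,y)$ has this property, then so does $\int B(x,y)\,dy$. We need it only when $B$ and its derivatives are dominated by integrable functions of $y$, locally uniformly in $x$. Property (3.4) is preserved by linear substitutions and by multiplication by a Gaussian density. It is therefore preserved by the Gaussian convolutions above. The related Brascamp–Lieb inequality of ref. 6 was applied to the covariance matrix of a Gibbs measure in ref. 3, there to obtain convexity in the path.

**Lemma 3.4.** The function $\phi''$ is log-concave on $\mathbb R$.

*Proof.* For a symmetric matrix $T$ and a vector $b$, write $\partial_T=\sum T_{ij}\partial_i\partial_j$ and $\partial_b=b\cdot\nabla$. If $f$ has a positive definite Hessian, put

$$\mathcal K_f(T)=\min_b\,(\partial_T+\partial_b)^2f=\partial_T^2f-\nabla\partial_Tf\cdot(\nabla^2f)^{-1}\nabla\partial_Tf.$$

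For $B=\nabla^2f$, the left side of (3.4) is $\mathcal K_f(T)$, where $T$ is the symmetric part of the matrix with columns $b_i$. So the condition $\mathcal K_f\le0$, at all points and for all $T$, is preserved by Gaussian convolution and by linear changes of variables.

Let $u(h+t\mathbf 1)=e^{\zeta(f(h)+t)}$, where $\zeta>0$ and $f$ is a function on $V$ with Hessian $H>0$. Then $\nabla^2u>0$. We claim that $\mathcal K_u\le0$ if and only if

$$\mathcal K_f(T)+2\zeta\operatorname{tr}(THTH)\le0\quad\text{for all symmetric $T$ on }V. \tag{3.5}$$

To check this at a given point, change $t$ by a linear function of $h$ so that $\nabla f$ vanishes there. Since $\partial_t$ acts on $u$ and its derivatives as multiplication by $\zeta$, the operator in the definition of $\mathcal K_u$ acts as $\partial_T+\partial_b+c$. Here $T$ is the $V$-block of the matrix, and the minimization is over $(b,c)\in V\times\mathbb R$. At the given point,

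$$u^{-1}(\partial_T+\partial_b+c)^2u=\zeta(\partial_T+\partial_b)^2f+2\zeta^2\operatorname{tr}(THTH)+(c+\zeta\operatorname{tr}TH)^2.$$

Minimizing proves the claim.

It follows that $\mathcal T_{\zeta,t}$ preserves (3.5). This is also true for $\zeta=0$, by applying Raufi's theorem to $\nabla^2f$ itself. Since $\operatorname{tr}(THTH)\ge0$, condition (3.5) persists when $\zeta$ is lowered. It holds initially with $\zeta=1$, because the choice $b_\gamma=-T_{\gamma\gamma}$ gives $(\partial_T+\partial_b)\sum_\gamma e^{x_\gamma}=0$. Hence $\mathcal K_\Phi\le0$.

Take $T=v_1v_1^{\mathsf T}$ at the point $tv_1$. The only vectors of $V$ fixed by all permutations of the colors $2,\dots,q$ are the multiples of $v_1$. Therefore $\nabla^2\Phi\,v_1=\phi''v_1$ and $\nabla\partial_T\Phi=\phi'''v_1$. We obtain $\phi''''-(\phi''')^2/\phi''\le0$. ∎

*Proof of Proposition 3.1.* The function $\phi''$ is positive, analytic, log-concave, and integrable on $\mathbb R$. So for some $t_1\ge0$, $\phi'''$ is positive on $(0,t_1)$ and negative on $(t_1,\infty)$. Put $\kappa(t)=\phi'(t)/t$ and $\chi(t)=\phi(t)/t^2$. Both are positive and tend to zero at infinity, and

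$$(t^2\kappa')'=t\phi''',\qquad (t^3\chi')'=t^2\kappa'.$$

Since $t^2\kappa'$ and $t^3\chi'$ vanish at $0$, there are $0\le t_2\le t_3<\infty$ such that $\kappa'$ is positive on $(0,t_2)$ and negative afterwards, and $\chi'$ is positive on $(0,t_3)$ and negative afterwards. Let $\rho=|y|>0$.

Suppose first that $\rho\le t_3$. Applying Lemma 3.3 repeatedly, and then Lemma 3.2, we get

$$\mathbb E\Phi(X_y)\le\sum_\mu\phi(y_\mu)\le\sum_\mu\phi(|y_\mu|)\le\rho^2\chi(|y|_\infty)\le\phi(\rho).$$

Equality in the limit forces $|y_n|_\infty\to\rho$.

Suppose now that $\rho>t_3$, and let $\delta(t)=\phi(\rho)+\frac12\kappa(\rho)(t^2-\rho^2)-\phi(t)$. Then $\delta(\rho)=0$ and $\delta(0)=-\rho^3\chi'(\rho)/2>0$. The derivative $\delta'(t)=t[\kappa(\rho)-\kappa(t)]$ is positive for $t>\rho$. On $(0,\rho)$ it is either negative, or first positive and then negative. Hence $\delta>0$ on $[0,\infty)\setminus\{\rho\}$. As $\mathbb E|X_y|^2=\rho^2$, Lemma 3.2 gives

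$$\mathbb E\Phi(X_y)\le\mathbb E\phi(|X_y|)=\phi(\rho)-\mathbb E\delta(|X_y|)\le\phi(\rho).$$

Equality in the limit forces $|X_{y_n}|\to\rho$ in probability. All moments of $X_{y_n}$ are bounded, by Hoeffding's inequality, and

$$\operatorname{Var}|X_y|^2=\frac4d\sum_{\mu<\nu}y_\mu^2y_\nu^2\ge\frac2d|y|^2\big(|y|^2-|y|_\infty^2\big). \tag{3.6}$$

So again $|y_n|_\infty\to\rho$.

To exclude a dominant negative coordinate when $q\ge3$, it remains to show that $\phi(-\rho)<\phi(\rho)$. With $A=q\rho/d$ and $f(w)=\ln\frac{1-w+we^A}{1-w+we^{-A}}$, formula (3.2) gives

$$q[\phi(\rho)-\phi(-\rho)]=\mathbb E\sum_\gamma f(W_\gamma)-f(1),\qquad f'(w)=\frac{2\sinh A}{1+2(\cosh A-1)w(1-w)}.$$

For $0<a<1$, the function $b\mapsto f(a+b)-f(a)-f(b)$ vanishes at $0$ and at $1-a$. It decreases up to the midpoint and increases afterwards. So $f$ is subadditive, strictly when $a,b>0$ and $a+b<1$. Since $W$ has at least three positive entries, $\phi(\rho)>\phi(-\rho)$. ∎

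We shall use the proposition in its dual form. For $x:\mathscr S^k\to\Delta$ and $\xi=(\xi^1,\dots,\xi^k)$, define $M=M(x)\in\mathbb R^k$ by $M_\mu=\mathbb E[\xi^\mu\cdot x(\xi)]$. The $\xi^\mu$ are orthonormal in $L^2$, so

$$\mathbb E|x(\xi)-X_M|^2=\mathbb E|x(\xi)|^2-|M|^2\le1-|M|^2. \tag{3.7}$$

In particular $|M|\le1$.

**Corollary 3.5.** For every $k$, $x$, and step path $r$,

$$\mathbb E\Phi_r^*(x(\xi))-\Phi_r^*(|M|v_1)\ge0. \tag{3.8}$$

If $r\le R$ and $[M]\le|M|-\varepsilon$ with $\varepsilon>0$, the left side is at least some $c(q,R,\varepsilon)>0$.

*Proof.* We may subtract $\Phi_r(0)$ from $\Phi_r$. By convexity and symmetry, $\Phi^*(sv_1)=\sup_{t\ge0}\{ts-\phi(t)\}$ for $s\ge0$. The case $M=0$ is trivial. Otherwise let $\theta=M/|M|$. For every $t\ge0$,

$$\mathbb E\Phi^*(x(\xi))\ge t|M|-\mathbb E\Phi(tX_\theta)\ge t|M|-\phi(t), \tag{3.9}$$

which proves (3.8).

Suppose the second assertion fails along a sequence. We may assume that $\Phi_n\to\Phi\in\mathscr F_R$ and $|M_n|\to s$, with $s\ge\varepsilon/2$.

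If $s<1$, then $t_n=(\phi_n')^{-1}(|M_n|)$ tends to some $\rho\in(0,\infty)$, and (3.9) gives $\phi_n(t_n)-\mathbb E\Phi_n(t_nX_{\theta_n})\to0$. The functions are $1$-Lipschitz and $\mathbb E|X_{\theta_n}|^2=1$, so $\mathbb E\Phi(\rho X_{\theta_n})\to\phi(\rho)$. Proposition 3.1 gives $[\theta_n]\to1$, a contradiction.

If $s=1$, then (3.7) shows that $|X_{M_n}|\to1$ in probability, and (3.6) gives $|M_n|_\infty\to1$. Every $M_\mu$ is at least $-1/d$, so $[M_n]\to1$. This is again a contradiction. ∎

## 4. THE LIMITING FREE ENERGY

Until Lemma 4.4 we assume $\alpha>0$. For $x:\mathscr S^k\to\Delta$ set

$$\mathcal L(x)=\sup_{a>0}\inf_\pi\big\{\mathcal C(a,\pi)-\mathbb E\Phi^*_{a\pi}(x(\xi))\big\}. \tag{4.1}$$

Given a partition $(\Lambda_j)_{j\in\mathscr S^k}$ of the sites, the *slice* with profile $x$ is the set of configurations whose mean on each $\Lambda_j$ is $x(j)$.

**Proposition 4.1.** Suppose that $|\Lambda_j|/N\to q^{-k}$, and let $\Sigma_N$ be nonempty slices with profiles $x_N\to x$. Then

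$$\frac1N\mathbb E\ln\sum_{\sigma\in\Sigma_N}q^{-N}e^{\beta|G\sigma|^2/2N}\longrightarrow\mathcal L(x).$$

This is derived from ref. 3 in the Appendix. Since it holds for every convergent sequence of profiles, $\mathcal L$ is continuous and the convergence is uniform over slices. Since the exponent is nonnegative, Stirling's formula gives

$$\mathcal L(x)\ge-\mathbb E\Phi_0^*(x(\xi))\ge-\ln q.$$

For $x(\xi)=s\xi^1$ we have $M=se_1$ and $\beta s^2/2+\mathcal L(x)=\Gamma_\alpha(s)$. In particular $\Gamma_\alpha$ is continuous and $\Gamma_\alpha\ge\Gamma_0$.

**Lemma 4.2.** $\displaystyle\lim_N\mathbb EY_N^g(w)=\max_x\{w(M(x))+\mathcal L(x)\}$.

*Proof.* As in refs. 8 and 11, let $\Lambda_j=\{i:(\xi_i^1,\dots,\xi_i^k)=j\}$. Condition on this partition. Almost surely $|\Lambda_j|/N\to q^{-k}$, and then $(m^1,\dots,m^k)=M(x)+o(1)$ uniformly on the slice with profile $x$.

There are polynomially many slices. The free energy of each is a $\beta K/\sqrt N$-Lipschitz function of $G$ on the convex set $\{\|G\|\le K\sqrt N\}$. By Gaussian concentration and (2.1), all of them are simultaneously within $o(1)$ of their means, with probability tending to one. Proposition 4.1 now gives convergence in probability, and (2.1) gives uniform integrability. ∎

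**Lemma 4.3.** The supremum in (4.1) can be restricted to $a\le R$. The constant $R$ is independent of $k$ and $x$, and is uniform for bounded $\alpha$ and for $\beta$ in a compact subset of $(0,\infty)$. Moreover,

$$\tfrac\beta2|M(x)|^2+\mathcal L(x)\le\Gamma_\alpha(|M(x)|), \tag{4.2}$$

and the two sides differ by at least $c(q,R,\varepsilon)$ if $[M]\le|M|-\varepsilon$.

*Proof.* For the constant path $\pi=1-\theta$,

$$\mathcal E(\pi)\le\frac1{2\theta},\qquad \Phi_{a\pi}(h)=\mathbb E\Phi_0\big(h+\sqrt{a(1-\theta)}\,g\big)-\frac{a(1-\theta)}2. \tag{4.3}$$

Take $\theta=\min(1/2,d/2\beta)$, and use $-\Phi_r^*\le\Phi_r(0)$, $\Phi_0(h)\le|h|$, and $1+\ln t\le2\sqrt t$. The infimum in (4.1) is then at most

$$-\frac{ad}{4\beta}+\sqrt{ad}\,\big(1+\sqrt{\alpha/\beta}\big)+\frac\alpha{2\theta}.$$

For large $a$ this is below $-\ln q-1$, which proves the first assertion. The rest follows by applying Corollary 3.5 for each $a\le R$ and each $\pi$. ∎

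Let $\mathcal M(\alpha,\beta,\eta)$ be the set of maximizers in (1.6). The next lemma connects positive load with zero load.

**Lemma 4.4.** Let $(\alpha_n,\beta_n,s_n)\to(0,\beta,s)$, and compute $\Gamma_{\alpha_n}$ at $\beta_n$. Then

$$\limsup_n\Gamma_{\alpha_n}(s_n)+\beta\eta s\le\mathcal P(0,\beta,\eta),$$

with strict inequality unless $s\in\mathcal M(0,\beta,\eta)$. In particular, $\mathcal P(\alpha_n,\beta_n,\eta)\to\mathcal P(0,\beta,\eta)$.

*Proof.* We may assume $\alpha_n>0$. Testing $\Phi_r^*(sv_1)$ at $h=\beta(s+\eta)v_1$ gives

$$\Gamma_\alpha(s)+\beta\eta s\le\sup_{a\le R}\inf_\pi\big\{\mathcal C(a,\pi)+\Phi_{a\pi}(\beta(s+\eta)v_1)\big\}-\frac{\beta s^2}2. \tag{4.4}$$

Use (4.3) with $\theta=\sqrt{\alpha_n}$. The upper limit in the statement is then at most

$$\max_{0\le a\le R}\mathbb Ef(\beta sv_1+\sqrt a\,g),\qquad f(h)=\Phi_0(h+\beta\eta v_1)-\frac{|h|^2}{2\beta}.$$

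By duality, $\max f=\max_{x\in\Delta}\{\beta|x|^2/2+\beta\eta\,x\cdot v_1-\Phi_0^*(x)\}$. This equals $\mathcal P(0,\beta,\eta)$, because Lemma 3.2 implies $\Phi_0^*(x)\ge\Phi_0^*(|x|v_1)$.

Since $f$ is not constant, equality requires $a=0$ and that $\beta sv_1$ maximize $f$. In that case $sv_1=\nabla\Phi_0(\beta(s+\eta)v_1)$, so $f(\beta sv_1)=\Gamma_0(s)+\beta\eta s$ and $s\in\mathcal M(0,\beta,\eta)$. The last assertion follows from $\Gamma_\alpha\ge\Gamma_0$. ∎

We can now prove the formula announced in the Introduction.

**Theorem 1.** Let $q\ge2$, $\beta>0$, $\eta\ge0$, and $p/N\to\alpha\in[0,\infty)$. Then

$$\lim_{N\to\infty}P_N=\max_{0\le s\le1}\{\Gamma_\alpha(s)+\beta\eta s\}$$

almost surely and in $L^t$ for every $1\le t<\infty$.

*Proof.* Let $\alpha>0$ and $w_0(M)=\beta|M|^2/2+\beta\eta M_1$. By Lemma 4.2, (4.2), and the choice $x(\xi)=s\xi^1$, we have $\mathbb EY_N^g(w_0)\to\mathcal P$ for every $k$. Also,

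$$e^{NY_N(w_0)}\le Z_N=\hat Z_N(w_0).$$

Lemmas 2.1 and 2.2 show that almost surely every limit point of $P_N$ is within $C/\sqrt k$ of $\mathcal P$. Let $k\to\infty$.

For $\alpha=0$, note that $Z_N$ increases with $p$. Comparison with $p=1$ and Stirling's formula give $\liminf P_N\ge\mathcal P(0,\beta,\eta)$. Comparison with $\lceil\alpha'N\rceil$ patterns gives $\limsup P_N\le\mathcal P(\alpha',\beta,\eta)$ for each $\alpha'>0$. Now let $\alpha'\downarrow0$ and use Lemma 4.4.

Finally, $0\le P_N\le\beta\eta+\beta\|\Xi\|^2/2N$, so all moments of $P_N$ are bounded by (2.1). ∎

*Remark.* Put $\beta_c=2d^2\ln d/(d^2-1)$ for $q\ge3$, and $\beta_c=1$ for $q=2$. The function $\Gamma_0$ has the unique maximizer $0$ for $\beta<\beta_c$, a unique positive maximizer for $\beta>\beta_c$, and the maximizers $0$ and $(q-2)/(q-1)$ at $\beta_c$.$^{(7)}$ The number $-\max\Gamma_0$ is the free energy found in ref. 8. That formula therefore holds for all $p=o(N)$ and also at $\beta_c$.

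## 5. CONDENSATION OF THE GIBBS MEASURES

We now study the law of the whole vector $m=(m^1,\dots,m^p)$. Define a set $U$ of directions in $\mathbb R^p$ by

$$U=\begin{cases}\{e_1\}&\text{if }\eta>0,\\ \{e_1,\dots,e_p\}&\text{if }\eta=0,\ q\ge3,\\ \{\pm e_1,\dots,\pm e_p\}&\text{if }\eta=0,\ q=2.\end{cases}$$

We use the same notation in $\mathbb R^k$. For $S\subset[0,1]$ write $SU=\{se:s\in S,\ e\in U\}$. Distances between vectors are taken in the norm $|\cdot|_\infty$. Finally, let

$$s^*(\alpha,\beta)=\max\mathcal M(\alpha,\beta,0).$$

**Theorem 2.** Under the assumptions of Theorem 1, let $\mathcal M=\mathcal M(\alpha,\beta,\eta)$. For every $\varepsilon>0$ there is $c>0$ such that almost surely, for all large $N$,

$$\mathscr G_N\big(\operatorname{dist}(m,\mathcal MU)>\varepsilon\big)\le e^{-cN}.$$

In particular, the configurations with two overlaps larger than $\varepsilon$ in absolute value have exponentially small weight.

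**Theorem 3.** For all $q\ge2$, $\alpha\ge0$, and $\beta>0$, almost surely,

$$\lim_{\eta\downarrow0}\limsup_{N\to\infty}\int|m-s^*(\alpha,\beta)e_1|_\infty\,d\mathscr G_N=0.$$

**Theorem 4.** (i) For all $\alpha$ and $\beta$, $s^*(\alpha,\beta)\le s^*(0,\beta)$. If $\beta\ne\beta_c$, then $s^*(\alpha,\beta)\to s^*(0,\beta)$ as $\alpha\downarrow0$.

(ii) On each compact subset of $\{\alpha>0,\ \beta>0\}$, the nonzero values of $s^*$ are bounded away from zero. For $q\ge3$ the same holds on compact subsets of $\{\alpha\ge0,\ \beta>0\}$.

Thus there is no equilibrium retrieval for $\beta<\beta_c$, there is retrieval for $\beta>\beta_c$ at small load, and at positive load the passage between the two regimes is always a jump.

To prove Theorem 2, let $Z_N(S,\varepsilon)$ be the part of $Z_N$ coming from configurations with $\operatorname{dist}(m,SU)>\varepsilon$.

**Lemma 5.1.** Let $\alpha>0$ and let $S\subset[0,1]$ be closed and nonempty. Almost surely,

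$$\limsup_N\frac1N\ln Z_N(S,3\varepsilon)\le\max\Big\{\mathcal P-c,\ \sup_{\operatorname{dist}(s,S)\ge\varepsilon}[\Gamma_\alpha(s)+\beta\eta s]\Big\}, \tag{5.1}$$

where $c>0$ depends only on $q,\beta,\eta,\varepsilon$, and an upper bound for $\alpha$.

*Proof.* Take $k$ with $K/\sqrt k<\varepsilon$, and set

$$w(M)=w_0(M)-\big(3\varepsilon-\operatorname{dist}(M,SU)\big)_+.$$

Under (2.2), $\operatorname{dist}(m,SU)>3\varepsilon$ implies $\operatorname{dist}(m_{A(\sigma)},SU)>3\varepsilon$. Hence $Z_N(S,3\varepsilon)\le\hat Z_N(w)$. By Lemmas 2.2 and 4.2, it suffices to bound $w(M)+\mathcal L(x)$, with $M=M(x)$, by the right side of (5.1) uniformly in $k$ and $x$.

If $\operatorname{dist}(M,SU)\le2\varepsilon$, then (4.2) gives the bound $\mathcal P-\varepsilon$. If $\operatorname{dist}(|M|,S)\ge\varepsilon$, it gives the second term in (5.1). In the remaining case, every $e\in U$ satisfies

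$$\varepsilon^2\le\big|M-|M|e\big|^2\le2(|M|-M\cdot e).$$

For $\eta>0$ the field term then loses at least $\beta\eta\varepsilon^2/2$. For $\eta=0$ we get $[M]\le|M|-\varepsilon^2/2$, and Lemma 4.3 gives a loss of $c(q,R,\varepsilon^2/2)$. ∎

*Proof of Theorem 2.* For $\alpha>0$ take $S=\mathcal M$. By continuity of $\Gamma_\alpha$, the right side of (5.1) is smaller than $\mathcal P$, and Theorem 1 concludes the proof.

For $\alpha=0$, let $Z'_N$ refer to the system with $\lceil\alpha'N\rceil$ patterns, in which no Boltzmann weight is smaller. Keep $\mathcal M=\mathcal M(0,\beta,\eta)$. Consider a configuration counted in $Z_N(\mathcal M,9\varepsilon)$ but not in $Z_N'(\mathcal M,3\varepsilon)$. Its enlarged overlap vector is within $3\varepsilon$ of $\pm se_\mu$ for some $s\in\mathcal M$, and necessarily $\mu>p$. Its first $p$ overlaps are then at most $3\varepsilon$ in absolute value. This forces $s>6\varepsilon$, and hence $|m^\mu|>3\varepsilon$. Therefore

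$$Z_N(\mathcal M,9\varepsilon)\le Z'_N(\mathcal M,3\varepsilon)+e^{-4\beta\varepsilon^2N}Z'_N.$$

By Theorem 1, Lemmas 5.1 and 4.4, and compactness, the exponential rate of the right side is smaller than $\mathcal P(0,\beta,\eta)$ when $\alpha'$ is small. ∎

*Proof of Theorem 3.* Let $\eta>0$ and $s\in\mathcal M(\alpha,\beta,\eta)$. Then

$$\beta\eta(s-s^*)\ge\Gamma_\alpha(s^*)-\Gamma_\alpha(s)\ge0.$$

So $s\ge s^*$, and limit points of such $s$ as $\eta\downarrow0$ maximize $\Gamma_\alpha$. Given $\varepsilon>0$, we therefore have $\mathcal M(\alpha,\beta,\eta)\subset[s^*,s^*+\varepsilon]$ for all $\eta$ in some interval $(0,\eta_0]$.

For each such $\eta$, Theorem 2 shows that $\{|m-s^*e_1|_\infty>2\varepsilon\}$ almost surely has exponentially small weight. Since $|m^1|\le1$, this remains true on a deterministic neighborhood of $\eta$. Countably many of these neighborhoods cover $(0,\eta_0]$, so one null set serves for all $\eta$. Let $\varepsilon\downarrow0$ along a sequence. ∎

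*Proof of Theorem 4.* Write $\phi_r(t)=\Phi_r(tv_1)-\Phi_r(0)$. For $A\ge0$ the function $w\mapsto we^A/(1-w+we^A)$ is concave. As $\mathbb EW_1=1/q$, formula (3.2) gives $\phi_r'\le\phi_0'$ on $[0,\infty)$. Passing to inverse functions, we see that $\Phi_r^*(sv_1)-\Phi_0^*(sv_1)$ is nondecreasing in $s\in[0,1]$. By (1.5),

$$\Gamma_\alpha-\Gamma_0\ \text{ is nonincreasing on }[0,1]. \tag{5.2}$$

Hence no $s>s^*(0,\beta)$ can maximize $\Gamma_\alpha$. The convergence in (i) follows from Lemma 4.4 and the Remark.

For (ii), let $\alpha>0$, $t=\beta s$, and $\delta=t^2/d$. The vectors $t\xi^1$ and $\sqrt\delta\,g$ have the same mean and covariance. Taylor's formula therefore gives, for every step path $r$,

$$\Phi_r(tv_1)\le\mathbb E\Phi_r(\sqrt\delta\,g)+Ct^3=\Phi_{r+\delta}(0)+\delta/2+Ct^3.$$

Given $a\le R$ and a path $\pi'$, set $a'=a+\delta$ and $\pi=(a'\pi'-\delta)_+/a$. An affine change of variable shows that $\mathcal E(\pi)$ is the part of the integral (1.4) for $\pi'$ taken over $[\delta/a',1]$. The integrand is nonnegative, so $\mathcal E(\pi)\le\mathcal E(\pi')$.

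Moreover $a\pi+\delta=\max(a'\pi',\delta)$. Passing from $a'\pi'$ to this path amounts to replacing $\zeta$ by $0$ in the leftmost operators of (1.3), up to total variance $\delta$. Here we use the semigroup property and, if necessary, the identity $\mathcal T_{1,u}\Phi_0=\Phi_0+u/2$. By Jensen's inequality, $\Phi_{a\pi+\delta}(0)\le\Phi_{a'\pi'}(0)$. Altogether,

$$\mathcal C(a,\pi)+\Phi_{a\pi}(tv_1)-\frac{t^2}{2\beta}\le\mathcal C(a',\pi')+\Phi_{a'\pi'}(0)-\frac\alpha2\ln\Big(1+\frac\delta a\Big)+Ct^3.$$

Take the infimum over $\pi'$, and use (4.4) with $\eta=0$ together with $\Phi_r(0)=-\Phi_r^*(0)$. We obtain

$$\Gamma_\alpha(s)\le\Gamma_\alpha(0)-\frac\alpha2\ln\Big(1+\frac{\beta^2s^2}{dR}\Big)+C\beta^3s^3.$$

This excludes small positive maximizers, locally uniformly in $\alpha,\beta>0$.

Finally, let $q\ge3$, and suppose that $(\alpha_n,\beta_n)\to(0,\beta)$ with $0<s_n=s^*(\alpha_n,\beta_n)\to0$. Lemma 4.4 gives $0\in\mathcal M(0,\beta,0)$, so $\beta\le\beta_c<d$. By (5.2), for large $n$,

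$$\Gamma_{\alpha_n}(s_n)-\Gamma_{\alpha_n}(0)\le\Gamma_0(s_n)=\tfrac12(\beta_n-d)s_n^2+O(s_n^3)<0.$$

This contradicts the maximality of $s_n$. ∎

## APPENDIX. THE GAUSSIAN MODEL ON A SLICE

We first state the two results that we import. A *matrix path* is a bounded, right-continuous, nondecreasing map from $[0,1)$ to the positive semidefinite operators on $V$. For matrix or scalar paths put $\langle r,\mathsf p\rangle=\frac12\int_0^1\operatorname{tr}(r\mathsf p)$. For a function $f$ of matrix paths put $f^*(\mathsf p)=\sup_r\{\langle r,\mathsf p\rangle-f(r)\}$.

For a matrix step path $r$ and a compactly supported finite measure $Q$ on $V^n$, define

$$\mathcal F_n(r,Q)=-\frac1n\mathbb E\ln\sum_\omega w_\omega\int\exp\sum_{i\le n}\Big(Z^i_\omega\cdot\tau_i-\frac12\tau_i\cdot r_\ell\tau_i\Big)Q(d\tau),$$

where the $Z^i$ are independent Gaussian fields with covariance $r_{\omega\wedge\omega'}$. This is Lipschitz in $r$ for the $L^1$ norm, so it extends to all paths. For a compactly supported probability measure $\nu$ on $V$, let

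$$\varphi_\nu(r)=\sup_\theta\Big\{\mathcal F_1(r,e^\theta\nu)+\int\theta\,d\nu\Big\},$$

the supremum being over bounded measurable functions.

**Theorem A** (ref. 3, Theorem 2.4 and Section 7). Consider finitely many species $j$, of sizes $N_j$ with $N_j/N\to\lambda_j>0$. Let $Q_{N,j}$ be uniform on the rearrangements of $N_j$ points of a fixed ball of $V$, whose empirical measure tends to $\nu_j$.

(a) For every path $r$, $\mathcal F_{N_j}(r,Q_{N,j})\to\varphi_{\nu_j}(r)=\varphi^{**}_{\nu_j}(r)$.

(b) Let $\tau$ be the configuration of species $0$ and $\sigma$ that of the others. If $X$ is a centered Gaussian field with covariance $(b/N)(\tau\cdot\tau')(\sigma\cdot\sigma')$, then

$$-\frac1N\mathbb E\ln\int e^{X-\frac12\operatorname{Var}X}\prod_jdQ_{N,j}\longrightarrow\sup_{(\mathsf p_j)}\Big\{b\lambda_0\sum_{j\ne0}\lambda_j\langle\operatorname{tr}\mathsf p_0,\operatorname{tr}\mathsf p_j\rangle-\sum_j\lambda_j\varphi^*_{\nu_j}(\mathsf p_j)\Big\}.$$

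In ref. 3 the ball has radius one, the proportions sum to one, and the paths $r$ are half of ours. The form above follows by rescaling.

**Theorem B** (ref. 5, Section 2.4, and ref. 1, Lemmas 2.2 and 2.3). Identify $\mathbb R$ with a line of $V$, and let $Q_n$ be uniform on the sphere $S_n=\{\tau\in\mathbb R^n:|\tau|^2=n\}$. For every scalar path $r$,

$$\mathcal F_n(rI,Q_n)\to\psi(r)=\sup_\pi\{\langle r,\pi\rangle-\mathcal E(\pi)\}.$$

The supremum may be restricted to step paths because $\mathcal E$ is continuous under uniform convergence of paths bounded away from $1$.

Theorem A does not allow a spherical species, so we need a comparison. A coupling of a similar kind is used in ref. 3 to compare slices with product measures.

**Lemma A.1.** Let $P$ be a probability measure on a countable set. Let $X(\tau,\omega)$ be a centered Gaussian field with covariance $(\tau\cdot\tau')C(\omega,\omega')$, where $|C|\le b$. Suppose that each of $Q,Q'$ is the uniform measure on an orbit in $S_n$ of a compact subgroup of $O(n)$. For every coupling $\Pi$ of $Q$ and $Q'$,

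$$\Big|\mathbb E\ln\int e^X\,dQ\,dP-\mathbb E\ln\int e^X\,dQ'\,dP\Big|\le2b\sqrt n\int|\tau-\tau'|\,d\Pi.$$

*Proof.* Let $\langle\cdot\rangle$ be the average for the measure proportional to $e^{X(\tau,\omega)}d\Pi\,dP$. By Jensen's inequality, the first free energy minus the second is at most $\mathbb E\langle X(\tau,\omega)-X(\tau',\omega)\rangle$. Gaussian integration by parts bounds this by $2b\sqrt n\,\mathbb E\langle|\tau-\tau'|\rangle$.

Under $\mathbb E\langle\cdot\rangle$, the law of $(\tau,\tau')$ has a density with respect to $\Pi$ that depends only on $\tau$ and is invariant under the group. This density is therefore $1$. Exchanging $Q$ and $Q'$ completes the proof. ∎

*Proof of Proposition 4.1.* Let $\nu_j$ be the law on $\mathscr S$ with mean $x(j)$, and let $\lambda_j=q^{-k}$. The uniform measure on $\Sigma_N$ is a product of measures of the kind allowed in Theorem A. For scalar step paths,

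$$\varphi_{\nu_j}(rI)=\Phi_r^*(x(j))-\Phi_0^*(x(j)). \tag{A.1}$$

Indeed, every function on $\mathscr S$ is affine, so in the definition of $\varphi_{\nu_j}$ we may write $e^{\theta(v)}\nu_j(v)=q^{-1}e^{h\cdot v+c}$. Colors of zero mass correspond to letting $h\cdot v+c\to-\infty$, which is optimal in $\Phi_r^*$.

Fix $b>0$. For a probability measure $Q$ on $S_n$, let $A_N(Q)$ be the left side of Theorem A(b), with $\sigma$ uniform on $\Sigma_N$ and $\tau$ distributed according to $Q$. Choose a finitely supported law $\nu$ on $\mathbb R$ with second moment one, at $W_2$-distance less than $\varepsilon$ from the standard Gaussian. Let $Q_n^\nu$ be uniform on the rearrangements of a point of $S_n$ whose entries are uniformly bounded and whose empirical measure tends to $\nu$.

Put $\bar{\mathsf p}=\sum_{j\ne0}\lambda_j\operatorname{tr}\mathsf p_j$. We optimize first over $\mathsf p_0$, as is done for binary spins in ref. 1. By parts (a) and (b) of Theorem A,

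$$\lim_NA_N(Q_n^\nu)=\sup_{(\mathsf p_j)_{j\ne0}}\Big\{\alpha\varphi_\nu(b\bar{\mathsf p}I)-\sum_{j\ne0}\lambda_j\varphi^*_{\nu_j}(\mathsf p_j)\Big\}. \tag{A.2}$$

For unit spins, $\varphi_{\nu_j}(rI)\le\frac12\int r$. Testing on multiples of $1_{[u,1)}$ shows that $\varphi^*_{\nu_j}(\mathsf p_j)=\infty$ unless $\operatorname{tr}\mathsf p_j\le1$. So only paths with $\bar{\mathsf p}\le1$ contribute to (A.2).

Couple $Q_n$ and $Q_n^\nu$ by placing the coordinates in the same order. Then $\int|\tau-\tau'|\,d\Pi\le\varepsilon\sqrt n$ for large $n$. Lemma A.1 gives $|A_N(Q_n)-A_N(Q^\nu_n)|\le2b\varepsilon n/N$. Applied conditionally on the cascade, it also gives $|\varphi_\nu(rI)-\psi(r)|\le2b\varepsilon$ for step paths $r\le b$, and hence for all paths $r\le b$. Letting $\varepsilon\downarrow0$, we find that (A.2) holds with $Q_n$ and $\psi$ in place of $Q_n^\nu$ and $\varphi_\nu$. Insert Theorem B, exchange the two suprema, and use Theorem A(a) again:

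$$\lim_NA_N(Q_n)=\sup_\pi\Big\{\sum_{j\ne0}\lambda_j\varphi_{\nu_j}(\alpha b\pi I)-\alpha\mathcal E(\pi)\Big\}.$$

Now $\operatorname{Var}X=bn$, and $N^{-1}\ln(q^{-N}|\Sigma_N|)\to-\mathbb E\Phi_0^*(x(\xi))$. With $a=\alpha b$, (A.1) and Gaussian concentration give, in probability,

$$\frac1N\ln\sum_{\sigma\in\Sigma_N}q^{-N}\int e^X\,dQ_n\longrightarrow\frac a2+\inf_\pi\big\{\alpha\mathcal E(\pi)-\mathbb E\Phi^*_{a\pi}(x(\xi))\big\}. \tag{A.3}$$

Finally, write

$$e^{\beta|G\sigma|^2/2N}=\int e^{\sqrt{\beta/N}\,z\cdot G\sigma}\mathcal N(dz),\qquad z=\sqrt\rho\,\tau,\quad\tau\in S_n.$$

For fixed $\rho$ the exponent is the field $X$ with $b=\beta\rho/d$. The law of $\rho$ satisfies a large deviation principle with speed $N$ and rate $\frac\alpha2(\rho-1-\ln\rho)$. On $\{\|G\|\le K\sqrt N\}$, the left side of (A.3) is Lipschitz in $\sqrt\rho$, uniformly in $N$. The convergence is therefore locally uniform in $\rho$, and large $\rho$ are negligible. Laplace's method, with $\rho=ad/(\alpha\beta)$, gives convergence in probability to $\mathcal L(x)$. The means converge by (2.1). ∎

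## REFERENCES

1. A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, and J.-C. Mourrat, Free energy of the Hopfield model, arXiv:2611.03306 (2026).
2. A. Barra and F. Durante, Existence of the thermodynamic limit for the Hopfield model, arXiv:2610.41938 (2026).
3. J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, and J.-C. Mourrat, Free energy of non-convex vector spin glasses, arXiv:2610.18744, version of December 24, 2026.
4. A. Bovier, V. Gayrard, and P. Picco, Gibbs states of the Hopfield model in the regime of perfect memory, *Probab. Theory Relat. Fields* **100**:329 (1994); Gibbs states of the Hopfield model with extensively many patterns, *J. Stat. Phys.* **79**:395 (1995).
5. H.-B. Chen and J.-C. Mourrat, Free energy of non-convex multi-species spherical spin glasses, arXiv:2609.32710 (2026).
6. D. Cordero-Erausquin, On matrix-valued log-concavity and related Prékopa and Brascamp–Lieb inequalities, *Adv. Math.* **351**:96 (2019).
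7. R. S. Ellis and K. Wang, Limit theorems for the empirical vector of the Curie–Weiss–Potts model, *Stoch. Process. Appl.* **35**:59 (1990).
8. V. Gayrard, Thermodynamic limit of the $q$-state Potts–Hopfield model with infinitely many patterns, *J. Stat. Phys.* **68**:977 (1992).
9. I. Kanter, Potts-glass models of neural networks, *Phys. Rev. A* **37**:2739 (1988).
10. S. Karlin, *Total Positivity*, Vol. I (Stanford University Press, Stanford, 1968).
11. H. Koch and J. Piasko, Some rigorous results on the Hopfield neural network model, *J. Stat. Phys.* **55**:903 (1989).
12. D. Panchenko, *The Sherrington–Kirkpatrick Model* (Springer, New York, 2013).
13. A. Prékopa, On logarithmic concave measures and functions, *Acta Sci. Math. (Szeged)* **34**:335 (1973).
14. H. Raufi, Log concavity for matrix-valued functions and a matrix-valued Prékopa theorem, arXiv:1311.7343 (2013).
15. M. Shcherbina and B. Tirozzi, The free energy of a class of Hopfield models, *J. Stat. Phys.* **72**:113 (1993).
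16. M. Talagrand, Concentration of measure and isoperimetric inequalities in product spaces, *Publ. Math. IHÉS* **81**:73 (1995).
17. M. Talagrand, Rigorous results for the Hopfield model with many patterns, *Probab. Theory Relat. Fields* **110**:177 (1998).
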